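# Stackelberg buyers in repeated auctions: a short proof of the best response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller observes a buyer's bids during an exploration stage and then charges the corresponding monopoly reserve. Calauzènes, Nedelec, Perchet and El Karoui showed that the buyer's best quasi-regular response flattens the revenue curve between two thresholds and is truthful elsewhere. We derive this theorem from one elementary inequality, which compares two strategies facing two different prices. The proof covers non-monotone strategies and arbitrary competition, and shows that the optimum is attained. The same inequality gives a short proof of their Nash equilibrium theorem.

## Introduction

Revenue-maximizing auctions depend on the buyers' value distributions [4], which online sellers estimate from past bids. A patient buyer can therefore influence her future reserve price [5]. She becomes the leader of a Stackelberg game in which she chooses the distribution that the seller sees. A survey is given in [6].

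Tang and Zeng [2, Th. 6.6 and 6.8] studied this game without an exploration stage. Among regular bid distributions, they found that it suffices to flatten the revenue curve below a threshold, and that the symmetric equilibrium yields the revenue of a second-price auction without reserve. Nedelec et al. [3] reached similar conclusions for the lazy second-price auction by a variational method. Calauzènes et al. [1] added the utility of the exploration stage. Their main result, Theorem 1 of [1], shows that two thresholds then suffice.

The proof in [1] adapts that of [2], and we know of no later simplification. It compares strategies value by value, using three lemmas: one on moving bids towards values at a fixed reserve, one on the monopoly revenue of a best response, and one on unions of superlevel sets. The strategy is modified twice, and the reserve is lowered in a separate step. That step is delicate, since a lower reserve can hurt a buyer who overbids. This raises two questions.

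1. Can the change of bids and the change of reserve be handled by a single comparison?
2. Does that comparison also explain the equilibrium between strategic buyers?

## 1 Setting and contributions

We use the model of [1]. The buyer's value $X$ has a continuous distribution function $F$ with support $[0,b)$, $b\le\infty$. Thus $S=1-F$ decreases strictly from $1$ to $0$ on this interval. If $b=\infty$, then $S(x)=o(1/x)$.

A strategy is any measurable map $\beta:\mathbb R_+\to\mathbb R_+$. At price $p$, the seller's revenue and the buyer's utility are
$$R_\beta(p)=p\,\mathbb P(\beta(X)\ge p),\qquad u_\beta(p)=\mathbb E\big[(X-p)\mathbf 1_{\beta(X)\ge p}\big].$$
The truthful revenue curve is $R_X(p)=pS(p)$.

We call $\beta$ *quasi-regular* if $R_\beta$ is quasi-concave and attains its maximum. (In [1], a tail condition ensures attainment.) We call $F$ quasi-regular if truthful bidding is. The seller's reserve $r_\beta$ is the smallest maximizer of $R_\beta$, which exists by upper semicontinuity.

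**The two-stage process.** The buyer commits to one strategy for two stages of lazy second-price auctions. The highest competing bid $Y$ has distribution function $G$.

1. **Exploration.** The reserve is drawn independently from $H$, so the buyer faces a price $Y_1$ with distribution function $GH$.
2. **Exploitation.** The buyer faces the price $Y\vee r_\beta$.

Here $\vee$ and $\wedge$ denote maximum and minimum. Both $Y$ and $Y_1$ are independent of $X$, and $G,H$ are arbitrary distributions on $\mathbb R_+$. For $\alpha\in[0,1]$, the buyer maximizes
$$U_\alpha(\beta)=\alpha\,\mathbb E\,u_\beta(Y_1)+(1-\alpha)\,\mathbb E\,u_\beta(Y\vee r_\beta).$$

**Contributions.** We fix the competing bid instead of the buyer's value. The gain from switching to a threshold strategy is then at least a product of two factors of the same sign. This replaces the three lemmas, the second modification and the separate reserve step of [1]. It also covers non-monotone strategies, which the proof in [1] implicitly excludes. We add an argument for the existence of a maximizer, which is not given there.

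The threshold strategies come from [1, 2, 3], and our choice of the level $R$ is a variant of the one in [1]. The principle of moving a reported distribution towards the true one appears in [2, Th. 4.2]. Lemma 1 is an instance of the Neyman–Pearson argument [7].

## 2 Understanding the best response, one price at a time

Let $F$ be quasi-regular and let $m$ be the smallest maximizer of $R_X$. For $0<R\le R_X(m)$, write
$$[\bar x_0,x_1]=\{x:R_X(x)\ge R\},\qquad\text{so that}\quad R=x_1(1-F(x_1)).$$
For $0\le x_0\le\bar x_0$, define the *threshold strategy*
$$\tilde\beta_{x_0,x_1}(x)=\begin{cases}\dfrac{R}{1-F(x)}&\text{if }x_0<x\le x_1,\\[4pt] x&\text{otherwise.}\end{cases}\tag{1}$$
We include the limiting case $R=0$, $x_0=0$, $x_1=b$, in which the buyer bids zero. It is needed, for instance, when $\alpha=0$ and there is no competition.

**Theorem 1** ([1, Th. 1]). *Let $F$ be quasi-regular. For all $G$, $H$ and $\alpha\in[0,1]$, the maximum of $U_\alpha$ over quasi-regular strategies is attained by a strategy (1), with*
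$$x_1=\sup\{x<b:R_X(x)\ge R\},\qquad 0\le x_0\le\bar x_0=\inf\{x:R_X(x)\ge R\}.$$

A parenthesis in the statement in [1] says "regular", whereas its proof treats the larger quasi-regular class. Our maximizer does at least as well as every strategy in either class.

The theorem rests on the following inequality.

**Lemma 1** (Comparison at two prices). *Assume $\mathbb EX<\infty$. Let $\beta,\omega$ be strategies and $0<q\le p$. Suppose that $\{\omega(X)\ge q\}=\{X>z\}$ almost surely for some $z\in[0,\infty)$. Then*
$$u_\omega(q)-u_\beta(p)\ \ge\ \Big(\frac zq-1\Big)\big(R_\omega(q)-R_\beta(p)\big).\tag{2}$$
*Equality forces $\{\beta(X)\ge p\}=\{X>z\}$ almost surely.*

So it is enough that $\omega$ pay no more than $\beta$ where it underbids ($z>q$), and no less where it overbids ($z<q$). We achieve this by flattening $R_X$ at the level where it meets the nonincreasing envelope of $R_\beta$. The proofs are in Appendices A and B.

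**Remark.** The improving strategy depends only on $F$ and $\beta$. It does at least as well in each stage and against each competing bid.

## 3 Welfare sharing between strategic buyers

Now let $K\ge2$ buyers have independent values with the same quasi-regular distribution $F$ on $[0,1]$. Let $Z$ be the largest value among a buyer's opponents, and write $\omega_R$ for the strategy (1) with $x_0=0$.

We look for symmetric equilibria in strictly increasing quasi-regular strategies, so that ties have probability zero. All quasi-regular deviations are allowed. The next result is [1, Th. 4] for this class, without the assumptions on the density.

**Theorem 2.** *Exactly one $R^*\in(0,R_X(m))$ satisfies*
$$\mathbb E\big[Z/\omega_{R^*}(Z)\big]=1.\tag{3}$$

1. *For $\alpha=0$, the strategy $\omega_{R^*}$ is the unique symmetric equilibrium, up to null sets. Utilities and revenue are those of the truthful second-price auction without reserve.*
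2. *There is $\alpha_{\rm thresh}\in[0,1]$ such that $\omega_{R^*}$ is an equilibrium exactly when $\alpha\le\alpha_{\rm thresh}$. If the first stage has no reserve, its utilities and revenue do not depend on $\alpha$.*
3. *There is $\alpha_{\rm truth}\in[0,1]$ such that truthful bidding is an equilibrium exactly when $\alpha\ge\alpha_{\rm truth}$.*

Equation (3) says that the first factor in (2) has mean zero. This lets us check all deviations at once, in place of the directional derivatives and Taylor expansions of [1, App. C]. The proof is in Appendix C.

**Uniform values.** Equation (3) gives $x_1=(K+1)/(2K)$, which agrees with the values computed in [1] for $K\le5$.

## 4 Conclusion

Once the competing bid is fixed, the buyer faces a posted price, and strategies can be compared through their revenue curves. A sign check in (2) gives the best response, and averaging (2) gives the equilibrium.

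## Appendix A. Proof of the comparison lemma

Split $X-p$ as $(X-z)+(z-p)$, and likewise $X-q$. This gives
$$u_\beta(p)\le\mathbb E(X-z)^++\Big(\frac zp-1\Big)R_\beta(p),\qquad u_\omega(q)=\mathbb E(X-z)^++\Big(\frac zq-1\Big)R_\omega(q).\tag{4}$$
Subtract and use $z/p\le z/q$. Since $X$ has no atoms, the inequality in (4) is strict unless $\{\beta(X)\ge p\}=\{X>z\}$ almost surely. ∎

## Appendix B. Proof of Theorem 1

Let $\omega$ be a strategy (1) with $R>0$. It is strictly increasing, so at any price $q>0$ it wins for the values above a cutoff $z$. For $q\notin(x_0,x_1)$ we have $z=q$ and $R_\omega(q)=R_X(q)$. Otherwise,
$$R_\omega(q)=qS(z)=R\wedge qS(x_0)\qquad(x_0<q<x_1).\tag{5}$$
Thus $R_\omega$ rises to $R$, stays there until $x_1$, and then falls. Hence $\omega$ is quasi-regular and $r_\omega=R/S(x_0)$. These two conclusions also hold for $R=0$.

Truthful bidding is the case $x_0=m$, $R=R_X(m)$. If $\mathbb EX=\infty$, it has infinite utility and we are done. Assume from now on that $\mathbb EX<\infty$.

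### B.1 Improving a quasi-regular strategy

Let $\beta$ be quasi-regular, with reserve $r$. The zero bid already has the form (1), so assume $R_\beta(r)>0$. By quasi-concavity,
$$k(q):=R_\beta(q\vee r)=\max_{p\ge q}R_\beta(p),$$
so $k$ is nonincreasing. Set
$$R=\sup_q\ \big(R_X(q)\wedge k(q)\big)\in(0,R_X(m)].$$
Then
$$k(q)\le R\ \text{ if }R_X(q)>R,\qquad\qquad k(q)\ge R\ \text{ if }q<\bar x_0.\tag{6}$$
The first claim is immediate. For the second, $R_X\le R_X(q)<R$ on $[0,q]$, so the supremum is approached to the right of $q$, where $k\le k(q)$.

Define $a$ by $S(a)=\mathbb P(\beta(X)\ge r)$. Let $\omega$ be the strategy (1) with level $R$ and $x_0=a\wedge\bar x_0$. Since $R\le R_\beta(r)=rS(a)\le rS(x_0)$, we have $r_\omega\le r$.

Fix a stage and a realization $y$ of $Y_1$ or $Y$. The strategies $\omega$ and $\beta$ face prices $q\le p$, namely $(y,y)$ in the first stage and $(y\vee r_\omega,\,y\vee r)$ in the second. We claim that $u_\omega(q)\ge u_\beta(p)$.

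This is clear if $q=0$, and follows from (2) if $z=q$. Otherwise $x_0<q<x_1$, and we check that the product in (2) is nonnegative.

- **If $z>q$,** then $R_\omega(q)<R_X(q)\le qS(x_0)$, so (5) gives $R_\omega(q)=R<R_X(q)$. By (6), $R_\beta(p)\le k(q)\le R_\omega(q)$.
- **If $z<q$,** then $R_X(q)<R_\omega(q)\le R$, so $q<\bar x_0$ and hence $x_0=a$. If $p\le r$, then $R_\beta(p)\ge qS(a)$. If $p>r$, then $p=q$, and $R_\beta(p)=k(q)\ge R$ by (6). Either way, $R_\beta(p)\ge R_\omega(q)$ by (5).

Averaging over $y$ gives $U_\alpha(\omega)\ge U_\alpha(\beta)$.

### B.2 Attaining the maximum

It remains to find a best strategy among those of the form (1). Let $(x_0,R)$ range over the compact set
$$T=\{0\le x_0\le m,\ \ R_X(x_0)\le R\le R_X(m)\}.$$
By (5), the probability of winning at price $y$ is
$$d(y)=\begin{cases}1&y=0,\\ (R/y)\wedge S(y\wedge x_0)&0<y\le m,\\ (R/y)\wedge S(y)&y>m.\end{cases}$$
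In the second stage, the price is $y\vee (R/S(x_0))$ and the probability of winning is $d(y)\wedge S(x_0)$.

Winning on the top fraction $d$ of values at price $q$ yields utility $V(d)-qd$, where $V(d)=\int_0^dS^{-1}(t)\,dt$. For each $y$, the utilities in both stages are therefore continuous on $T$. They lie in $[-R_X(m),\mathbb EX]$. By dominated convergence, their weighted expectation is continuous and attains its maximum on $T$.

Suppose that a maximizer has $x_0>\bar x_0$. Then $R_X=R$ on $[\bar x_0,x_0]$, and the formulas describe $\tilde\beta_{\bar x_0,x_1}$ facing the reserve $x_0$ instead of $\bar x_0$. This strategy never overbids, so lowering $x_0$ to $\bar x_0$ cannot decrease its utility. Hence some maximizer has $x_0\le\bar x_0$. By B.1, it is optimal among all quasi-regular strategies. ∎

**Remark B.** For the second stage alone, B.1 also works with $x_0=0$. Indeed, $r_\omega\le r$ still holds, and the case $z>q$ is unchanged. If $z<q$, then again $q<\bar x_0$, and $p=q\vee r$ gives $R_\beta(p)=k(q)\ge R\ge R_\omega(q)$.

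## Appendix C. Proof of Theorem 2

The function $h(R)=\mathbb E[Z/\omega_R(Z)]$ is continuous on $(0,R_X(m)]$. It is strictly decreasing, because $\omega_R(z)$ increases with $R$, strictly so for $0<z\le m$. Moreover, $h(R)\ge\mathbb E[R_X(Z)]/R\to\infty$ as $R\to0$. At $R=R_X(m)$ the strategy never underbids and it overbids near $0$, so $h(R)<1$. Thus (3) has exactly one solution.

### C.1 Existence and revenue

Let the opponents use $\omega=\omega_{R^*}$. Put $Y=\omega(Z)$ and $W=Z/Y-1$, so that $\mathbb EW=0$. Almost surely, $Y\ge r_\omega$, the cutoff of $\omega$ at price $Y$ is $Z$, and $R_\omega(Y)=R^*$ whenever $W\ne0$.

Take a quasi-regular deviation $\beta$, with $k(y)=R_\beta(y\vee r_\beta)$, and let $\bar x_0$ correspond to the level $R^*$. By Lemma 1 and $\mathbb EW=0$,
$$U_0(\omega)-U_0(\beta)\ \ge\ \mathbb E\big[W\,(R^*-k(Y))\big]=\mathbb E\big[W\,(k(\bar x_0)-k(Y))\big]\ \ge\ 0.$$
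The last inequality holds because both factors are nonpositive when $Y<\bar x_0$ and nonnegative otherwise, as in the proof of Chebyshev's covariance inequality. So $\omega$ is an equilibrium.

By the identity in (4),
$$U_0(\omega)=\mathbb E(X-Z)^++R^*\,\mathbb EW=\mathbb E(X-Z)^+.$$
This is the utility in the second-price auction without reserve. In both auctions the highest value wins, so the revenues also agree.

### C.2 Uniqueness

Let $\beta$ be a strictly increasing quasi-regular symmetric equilibrium for $\alpha=0$, so that $Y=\beta(Z)$. Take $a$ and $R$ from B.1. By Remark B, deviating to $\omega_R$ makes the right side of (2) nonnegative for every competing bid. The deviation is not profitable, so equality holds in (2) almost surely.

The two strategies therefore have the same winning cutoff, which for $\beta$ is $Z\vee a$. Since $\omega_R$ is continuous and strictly increasing on $(0,1)$, this means that $\beta(Z)=\omega_R(Z\vee a)$ almost surely. Strict monotonicity of $\beta$ forces $a=0$, so $\beta=\omega_R$ almost surely.

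To identify $R$, consider a deviation to $\omega_t$. Against a bid $y\ge R$ it earns
$$V\big(1\wedge (c/y)\big)-c,\qquad c=\begin{cases}t&y\le m,\\ t\wedge R_X(y)&y>m.\end{cases}$$
This is Lipschitz in $t$ with constant $1+1/R$.

At $t=R$ and $y=\omega_R(z)$, with $0<z<1$, its derivative is $z/y-1$. Indeed, if $y\le m$ or $R_X(y)>R$, then $c=t$ locally and $V'(R/y)=z$. Otherwise $z=y$, and both one-sided derivatives vanish.

By dominated convergence, the derivative of the deviator's utility at $t=R$ is $h(R)-1$, taken from the left if $R=R_X(m)$. Raising the level is thus profitable if $R<R^*$, and lowering it is profitable if $R>R^*$. Hence $R=R^*$.

### C.3 The two-stage game

For a fixed symmetric profile, each deviation imposes an affine inequality on $\alpha$. The values of $\alpha$ for which the profile is an equilibrium therefore form a closed interval. For $\omega_{R^*}$, this interval contains $0$ by C.1. For truthful bidding it contains $1$, because truthful bidding is optimal at every fixed price.

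Finally, the reserve $R^*$ almost surely does not bind when all buyers use $\omega_{R^*}$. If the first stage has no reserve, the two stages then have the same outcome. ∎
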